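# Gradient descent for minimum distance estimation in binary regression: divergence, limiting directions and a sharp margin bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum distance estimator of binary regression minimizes a weighted squared norm of an estimating equation and is computed by gradient descent. This paper studies what the iteration computes, especially when the responses are separated and no minimizer exists. For the logistic and normal links, we show that it reaches the infimum for all data and starting values only when the weight matrix is a multiple of the identity. Under separation, every run that reaches the infimum converges in direction. The limit may depend on the starting value and need not maximize the margin. It always attains at least the fraction $2\sqrt{\kappa}/(1+\kappa)$ of the maximum margin, where $\kappa$ is the condition number of the weight matrix. This constant is best possible for every weight matrix, starting value and learning rate.

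## 1 Introduction

Minimum distance (MD) estimation goes back to Wolfowitz (1957). In the regression theory of Koul (2002), the distance function contains weights that the practitioner is free to choose. Kim (2017) brought the method to binary regression, where $\mathbb P(y_k=1)=p(x_k'\beta)$, with the distance function
$$\mathcal L(\beta)=\|D'\{y-p(X\beta)\}\|^2 .$$
He took $D=XA$ for a symmetric nonsingular matrix $A$, minimized $\mathcal L$ by gradient descent (GD), and found that the estimates depend markedly on $A$.

This dependence calls for an explanation. Any minimizer of $\mathcal L$ solves $X'\{y-p(X\beta)\}=0$, an equation free of $A$, and for the logistic link it is the maximum likelihood estimator. The matrix $A$ can therefore act only through the algorithm. The algorithm matters most when the responses are separated, as often happens in small samples. No minimizer exists then, yet the iteration stops and reports an estimate. We ask: *where does GD on $\mathcal L$ go, and what does $A$ do to it?*

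Let $M=A^2$, let $\kappa$ be its condition number, and put
$$c_\kappa:=\frac{2\sqrt\kappa}{1+\kappa}.$$
For a class of links containing the logistic and normal ones, the answer has three parts.

1. If $M$ is a multiple of the identity, GD with a small learning rate always reaches the infimum. For any other $M$ it can diverge at every learning rate, even when the MD estimator exists (Theorem 2.1).
2. Under separation, a run that reaches the infimum converges to one of finitely many directions, whose margin is at least $c_\kappa$ times the maximum (Theorem 2.2). Several directions can attract open sets of starting values (Theorem 2.4).
3. The constant $c_\kappa$ cannot be improved for any $M$, nor for the choice $A=(X'X)^{-1/2}$ used by Kim (Theorem 2.3).

Section 2 contains these results and a counterpart for the Cauchy link. Section 3 gives an example and practical consequences, and Section 4 concludes. A prime denotes a transpose, a dot denotes a derivative, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c$ and $C$ stand for positive constants that may change from line to line. We write $a\asymp b$ when $ca\le b\le Ca$.

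## 2 Gradient descent on the distance function

### 2.1 Further review of the literature

Silvapulle (1981) and Albert and Anderson (1984) related the existence of the maximum likelihood estimator to overlap of the responses. For separated data, Soudry et al. (2018) proved that GD on the logistic loss converges to the maximum margin direction. Nacson et al. (2019) studied other tails, and Gunasekar et al. (2018) showed that steepest descent in another norm maximizes the margin in that norm. Ji et al. (2020) proved, for convex decreasing losses, that GD and the regularization path have the same limiting direction whenever either has one. For homogeneous models, Lyu and Li (2020) and Ji and Telgarsky (2020) showed that the limiting directions are Karush–Kuhn–Tucker (KKT) points of the margin problem.

These works concern sums of individual losses. The function $\mathcal L$ is not such a sum, and it is not convex. We shall see that both the KKT property and the agreement with the regularization path fail for it. From the last two papers we borrow the smoothed margin and the splitting of its gradient into radial and tangential parts.

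Forneron and Zhong (2023) proved global convergence of GD for just-identified moment criteria with any weight matrix. They assume that the Jacobian is uniformly nonsingular on a compact parameter space. Here the Jacobian is nonsingular everywhere but degenerates at infinity, and Theorem 2.1 shows that the weight matrix then becomes decisive.

### 2.2 The iteration and basic inequalities

Let $r:=1-p$, $f:=\dot p$ and $\lambda:=f/r$. We use the following assumptions.

**(a.1)** The $n\times J$ matrix $X$ has rank $J$, and $M$ is positive definite.

**(a.2)** The density $f$ is positive, even, nonincreasing on $[0,\infty)$, and has a bounded continuous derivative.

**(a.3)** There are $s_*\ge1$ and $C_0\ge 0$ such that $0\le s\dot\lambda(s)\le C_0\lambda(s)$ for all $s\ge s_*$.

*Remark 2.1.* The logistic link satisfies (a.3) because $\lambda=p$. The normal link satisfies it because $\dot\lambda=\lambda(\lambda-s)$ and $s<\lambda(s)<s+1/s$ for $s>0$. We assume (a.1)–(a.3) throughout, except in Section 2.7.

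Put $\lambda_*:=\lambda(s_*)$. Integrating (a.3) gives, for $s\ge\bar s\ge s_*$,
$$r(s)\le r(\bar s)e^{-\lambda_*(s-\bar s)},\qquad 1\le\frac{\lambda(s)}{\lambda(\bar s)}\le\Big(\frac s{\bar s}\Big)^{C_0}.\tag{2.1}$$
In particular, $r^2/f=r/\lambda$ is bounded on every half-line $[-C,\infty)$.

Let $z_k:=(2y_k-1)x_k$. Any list of vectors $z_k$ arises from some data set, so we describe data by these vectors. Write $s_k:=z_k'\beta$, $r_k:=r(s_k)$, $f_k:=f(s_k)$ and $m(\beta):=\min_ks_k$, and define
$$g:=\sum_kr_kz_k=X'\{y-p(X\beta)\},\qquad H:=\sum_kf_kz_kz_k' .$$
Then $\mathcal L=g'Mg$ and $\nabla\mathcal L=-2HMg$. With learning rate $\eta>0$ and starting value $\beta_0$, the iteration is
$$\beta_{t+1}=\beta_t+2\eta\,H(\beta_t)Mg(\beta_t).\tag{2.2}$$
The Hessian
$$\nabla^2\mathcal L=2HMH-2\sum_k\dot f(s_k)(z_k'Mg)z_kz_k'\tag{2.3}$$
is bounded in norm by some constant $L$.

The data *overlap* if $m(\beta)<0$ for all $\beta\ne0$. The *margin* of $\beta$ is $m(\beta)/\|\beta\|$, and the data are *separated* if the maximum margin $\gamma$ is positive. In that case the maximizing direction is unique.

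We use the inequality of Kantorovich (1948) in the form given by Gustafson (1968):
$$h'Mh\ge c_\kappa\|h\|\,\|Mh\|\quad\text{for all }h\in\mathbb R^J.\tag{2.4}$$
Equality holds for some $h\neq0$ in the span of two eigenvectors belonging to the extreme eigenvalues of $M$.

**Lemma 2.1.** *Let $r_k,f_k$ be arbitrary positive numbers, form $g$ and $H$ from them as above, and let $\Sigma:=\sum_kr_k^2/f_k$. Then $(g'h)^2\le\Sigma\,h'Hh$ for every $h$, and*
$$\Sigma\,\|HMg\|\ge c_\kappa\|g\|\;g'Mg .\tag{2.5}$$
*If the data are separated, then also $\|g\|\ge\gamma\sum_kr_k$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality. With $h=Mg$ it gives $(g'Mg)^2\le\Sigma\|Mg\|\|HMg\|$, and (2.4) yields (2.5). For the last claim, take the inner product of $g$ with the unit vector of maximum margin. ∎

**Lemma 2.2.** *Let $\eta\le1/L$.*

*(i) $\mathcal L(\beta_t)$ is nonincreasing, and it tends to zero if $m(\beta_t)$ is bounded below.*

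*(ii) Let $a$ be a unit vector such that $a'HMg\le0$ whenever $a'\beta=0$. Then $a'\beta_0\le0$ implies $a'\beta_t\le0$ for all $t$.*

*Proof.* (i) Each step lowers $\mathcal L$ by at least $\eta\|\nabla\mathcal L\|^2/2$, so $HMg\to0$. If $m(\beta_t)$ is bounded below, then $\Sigma$ is bounded and (2.5) gives $g\to0$.

(ii) Write $\beta_t=\bar\beta-\tau a$ with $a'\bar\beta=0$ and $\tau\ge0$. Then
$$a'\beta_{t+1}\le-\tau+\eta L\tau-\eta\,a'\nabla\mathcal L(\bar\beta)\le0 .\qquad∎$$

### 2.3 Convergence and divergence

**Theorem 2.1.** *(i) Let $M=\mu I$ and $\eta\mu f(0)^2\|X\|^4<1$. Then $\mathcal L(\beta_t)\to0$ for all data and all $\beta_0$. If the data overlap, $\beta_t$ converges to the unique MD estimator.*

*(ii) Let $M$ not be a multiple of $I$, and let $\beta_0$ be given. There are a separated data set and an overlapping data set on which, for every $\eta>0$,*
$$z_1'\beta_t\to-\infty\qquad\text{and}\qquad\lim_t\mathcal L(\beta_t)>0 .$$
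*The same holds for $J=2$ with the data-dependent choice $M=(X'X)^{-1}$.*

*Proof.* (i) Let $\ell(\beta):=\sum_k\int_{s_k}^\infty r(s)\,ds$, the matching loss of Auer et al. (1996). Its gradient is $-g$, and its Hessian is $H$, with $\|H\|\le B:=f(0)\|X\|^2$. Since $\|Hg\|^2\le B\,g'Hg$,
$$\ell(\beta_{t+1})\le\ell(\beta_t)-2\eta\mu(1-\eta\mu B^2)\,g'Hg .$$
Hence $g'Hg\to0$. As $\ell\ge-m/2$, the sequence $m(\beta_t)$ is bounded below, so $\Sigma$ is bounded. Lemma 2.1 now gives $\|g\|^4\le\Sigma\,g'Hg\to0$. Under overlap, $\ell$ is coercive and strictly convex. Then $g$ has exactly one zero, and the bounded sequence $\beta_t$ converges to it.

(ii) Suppose we have a unit vector $v$ and vectors $z_1,\dots,z_l$ spanning $\mathbb R^J$ such that
$$z_1'v\le-2,\qquad z_k'v\ge2\quad(2\le k\le l),\qquad z_1'Wv>0 .\tag{2.6}$$
Here $W=M$ for fixed weights, while $W=Q^{-1}$ with $Q:=\sum_{k\le l}z_kz_k'$ for data-dependent weights. The data consist of these vectors and $N$ copies of $v$, to which we give the index $0$. Constants below do not depend on $N$.

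Let $\mathcal C:=\{\sigma v+b:\ b\perp v,\ \|b\|\le\delta\sigma\}$ with $\delta:=1/(2\max_k\|z_k\|)$. For $\beta\in\beta_0+\mathcal C$ and $\sigma:=v'(\beta-\beta_0)$,
$$|s_0|\le\sigma+C,\qquad s_1\le-\tfrac32\sigma+C,\qquad s_k\ge\tfrac32\sigma-C\quad(k\ge2).$$
By (2.1), $r_1\ge c$ and $r_k\le Cr_0$ for $k\ge2$. Also $f_k\le\psi(\sigma)f_0$ for $k\ge1$, where $\psi$ is bounded and $\psi(\sigma)\to0$ as $\sigma\to\infty$. It follows from (2.6) that $v'Wg\ge c(1+Nr_0)$ for large $N$.

For fixed weights we have $\|Mg\|\le CN$. For data-dependent weights, $Mv=Q^{-1}v/(1+Nv'Q^{-1}v)$ and $\|M\|\le\|Q^{-1}\|$, so $\|Mg\|\le C$. In both cases
$$v'Mg>0,\qquad\|Mg\|\le\frac{CN\,v'Mg}{1+Nr_0}.$$
Therefore
$$HMg=Nf_0\,(v'Mg)(v+\epsilon),\qquad\|\epsilon\|\le\frac{C\psi(\sigma)}{1+Nr(\sigma+C)} .$$
The last bound tends to zero as $N\to\infty$, uniformly in $\sigma\ge0$. So for large $N$, $HMg$ is a nonzero element of $\mathcal C$ everywhere on $\beta_0+\mathcal C$.

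By induction the run stays in $\beta_0+\mathcal C$, whatever $\eta$ is. On compact subsets the increment of $\sigma$ is bounded away from zero, so $\sigma\to\infty$. Hence $s_1\to-\infty$ and $g\to z_1$.

It remains to realize (2.6). For fixed $M$, let $v$ not be an eigenvector, and choose $z_1$ with $z_1'v=-2$ and $z_1'Mv=1$. Then $z_1$ is not parallel to $v$, so some $h$ has $h'v>0$ and $h'z_1>0$. For separated data, take the remaining $z_k$ to be a basis lying in $\{z:z'v\ge2,\ z'h>0\}$. For overlapping data, take a basis lying in $\{z:z'v\ge2\}$ in which $-z_1$ has positive coordinates.

For data-dependent weights, take $v=(1,0)'$, $z_1=(-2,1)'$ and $z_2=(8,-2)'$. These are separated by $(1,3)'$, and $Q^{-1}v$ is a positive multiple of $(5,18)'$. Adding $z_3=(2,-2)'$ produces overlap and makes $Q^{-1}v$ a positive multiple of $(9,22)'$. In both cases (2.6) holds. ∎

### 2.4 The limiting direction and its margin

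From now on the data are separated. Where $\mathcal L<1$, define the smoothed margin $\phi:=r^{-1}(\sqrt{\mathcal L})$. Then (2.2) becomes
$$\beta_{t+1}=\beta_t+h(\phi_t)\nabla\phi(\beta_t),\qquad\phi_t:=\phi(\beta_t),\tag{2.7}$$
with $h:=2\eta\lambda r^2$. For $u\in[0,\infty)^n$, put
$$g_u:=\sum_ku_kz_k,\qquad V(u):=\sum_ku_k\,(z_k'Mg_u)\,z_k .$$
We need three conditions, each holding uniformly as $\mathcal L\to0$.

**(D.1)** $\phi\asymp m$ and $\|\nabla\phi\|\asymp1$.

**(D.2)** $\beta'\nabla\phi=\phi+O(1)$.

**(D.3)** $\|\nabla^2\phi\|=O(\phi^{C_0})$ and $h(\phi)=O(\phi^{-C_0-1})$ for some $C_0\ge0$.

**Lemma 2.3.** *Conditions (D.1)–(D.3) hold. Moreover, with $q_k:=r_k/\sqrt{\mathcal L}$, as $\mathcal L\to0$,*
$$\phi=m+O(1),\qquad q_k\le Ce^{-\lambda_*(s_k-m)},\qquad\nabla\phi=V(q)+O(1/\phi),\qquad\|V(q)\|\ge c_\kappa\gamma .$$

*Proof.* Lemma 2.1 gives $r(\phi)=\sqrt{\mathcal L}\asymp r(m)$. The first two claims then follow from (2.1). With $\delta_k:=s_k-m$, (2.1) also gives
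$$\Big|\frac{\lambda(s_k)}{\lambda(\phi)}-1\Big|\le\frac{C(1+\delta_k)^{C_0+1}}{m}.\tag{2.8}$$
Differentiating $\mathcal L=r(\phi)^2$ yields $\nabla\mathcal L=-2\lambda(\phi)r(\phi)^2\nabla\phi$, that is,
$$\nabla\phi=\sum_k\frac{\lambda(s_k)}{\lambda(\phi)}\,q_k\,(z_k'Mg_q)\,z_k .$$
The product of $q_k$ with any power of $1+\delta_k$ is bounded, so (2.8) proves the third claim.

Note that $\sum_kq_kz_k'Mg_q=g_q'Mg_q=1$. Writing $z_k'\beta=m+\delta_k$ and using (2.8) again, we obtain $\beta'\nabla\phi=m+O(1)$, which is (D.2). Lemma 2.1 with $r_k=f_k=q_k$ gives
$$\|V(q)\|\ge\frac{c_\kappa\|g_q\|}{\sum_kq_k}\ge c_\kappa\gamma .$$
This is the fourth claim, and (D.1) follows.

Finally, $|\dot f|=|\dot\lambda-\lambda^2|\,r\le C\lambda^2r$ on $[s_*,\infty)$. Hence (2.3) and (2.8) give $\|\nabla^2\mathcal L\|\le C\lambda(\phi)^2\mathcal L$. On the other hand,
$$\nabla^2\mathcal L=-2\mathcal L\big\{\lambda(\phi)\nabla^2\phi+(\dot\lambda(\phi)-2\lambda(\phi)^2)\nabla\phi\nabla\phi'\big\}.$$
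So $\|\nabla^2\phi\|\le C\lambda(\phi)\le C\phi^{C_0}$. Since $h$ decays exponentially, (D.3) holds. ∎

The next lemma will also be used for the Cauchy link. Write $\theta_t:=\beta_t/\|\beta_t\|$ and $\xi_t:=\nabla\phi(\beta_t)$, and let $\xi_t^\perp$ be the component of $\xi_t$ orthogonal to $\theta_t$.

**Lemma 2.4.** *Let $\phi$ be a twice continuously differentiable, strictly decreasing function of $\mathcal L$ that tends to infinity as $\mathcal L\to0$. Suppose (2.7) holds with $h$ positive and continuous, and suppose (D.1)–(D.3) hold. Then there is $\mathcal L_*>0$ such that every run entering $\{\mathcal L<\mathcal L_*\}$ has the following properties.*

*(i) $\phi_t\to\infty$, and for large $t$, $\ \phi_{t+1}-\phi_t\asymp\|\beta_{t+1}-\beta_t\|\asymp h(\phi_t)$ and $\|\beta_t\|\asymp\phi_t$.*

*(ii) $\theta_{t+1}-\theta_t\to0$. Every limit point $\theta$ of $\theta_t$ has $m(\theta)>0$ and is the limit of a subsequence along which $\xi_t^\perp\to0$.*

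*Proof.* Write $h_t:=h(\phi_t)$. For large $\phi_t$, the function $\phi$ varies by $O(h_t)$ along the step. Taylor's formula and (D.3) give
$$\phi_{t+1}-\phi_t=h_t\|\xi_t\|^2+O(h_t/\phi_t)\asymp h_t .$$
Thus, once $\phi_t$ is large, it increases to infinity. Summing the steps gives $\|\beta_t\|\le C\phi_t$, and (D.1) gives the reverse bound. This proves (i), and also $m(\theta_t)\ge c$ for large $t$.

Let $\tau_t:=h_t/\phi_t$. By (i), $\tau_t\to0$, $\sum\tau_t=\infty$ and $\sum\tau_t/\phi_t<\infty$. By (D.2),
$$\frac{\beta_t'\xi_t}{\|\beta_t\|^2}=\frac{(\theta_t'\xi_t)^2}{\beta_t'\xi_t}=\frac{(\theta_t'\xi_t)^2}{\phi_t}+O(\phi_t^{-2}).$$
Consequently,
$$\log\frac{\phi_{t+1}}{\phi_t}=\tau_t\|\xi_t\|^2+O(\tau_t/\phi_t),\qquad\log\frac{\|\beta_{t+1}\|}{\|\beta_t\|}=\tau_t(\theta_t'\xi_t)^2+O(\tau_t/\phi_t).$$
Subtract and sum. Since $\phi_t/\|\beta_t\|$ is bounded, we get $\sum\tau_t\|\xi_t^\perp\|^2<\infty$. Because $\theta_t'\xi_t>0$, we also have $\|\theta_{t+1}-\theta_t\|\le C\tau_t\|\xi_t^\perp\|$.

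Let $\theta_{t_i}\to\theta$. Consider the block of times starting at $t_i$ over which the $\tau_t$ first sum to at least one. By the Cauchy–Schwarz inequality, $\sum\tau_t\|\xi_t^\perp\|$ over this block tends to zero as $i\to\infty$. Hence $\theta_t\to\theta$ uniformly on the blocks, and the minimum of $\|\xi_t^\perp\|$ over the block tends to zero. This proves (ii). ∎

We can now state the main result.

**Theorem 2.2.** *Let the data be separated, let $\eta>0$ be arbitrary, and suppose $\inf_t\mathcal L(\beta_t)=0$. Then $\beta_t/\phi_t$ converges to a vector $w$, and $-2\log r(\phi_t)\sim\log t$. There is $u\in[0,\infty)^n$ such that*
$$z_k'w\ge1,\qquad u_k(z_k'w-1)=0\quad(1\le k\le n),\qquad w=\sum_ku_k\,(z_k'Mg_u)\,z_k .\tag{2.9}$$
*The vector $w$ belongs to a finite set that depends only on the data, and*
$$\lim_{t\to\infty}\frac{m(\beta_t)}{\|\beta_t\|}=\frac1{\|w\|}\ \ge\ \frac{2\sqrt\kappa}{1+\kappa}\,\gamma .\tag{2.10}$$
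*In particular, $\beta_t/\log t\to w/2$ for the logistic link, and $\beta_t/\sqrt{\log t}\to w$ for the normal link.*

*Proof.* Let $\theta$ be a limit point of $\theta_t$, and take the subsequence in Lemma 2.4(ii). Passing to a further subsequence, assume that $q(\beta_t)\to q$. If $z_k'\theta>m(\theta)$, then $s_k-m\to\infty$, so $q_k=0$ by Lemma 2.3. Moreover,
$$\theta_t'\xi_t=\frac{m(\beta_t)+O(1)}{\|\beta_t\|}\to m(\theta).$$
Since $\xi_t^\perp\to0$, we obtain $V(q)=m(\theta)\theta$. Lemma 2.3 then gives $m(\theta)\ge c_\kappa\gamma$. As $V$ is homogeneous of degree two, $w:=\theta/m(\theta)$ and $u:=q/m(\theta)$ satisfy (2.9).

Let $S:=\{k:z_k'w=1\}$. By (2.9), $w$ lies in the span of $\{z_k:k\in S\}$. Only one vector in this span has $z_k'w=1$ for all $k\in S$. So $w$ is determined by $S$, and $\theta_t$ has finitely many limit points. Since $\theta_{t+1}-\theta_t\to0$, it has exactly one. Together with $\phi=m+O(1)$, this proves $\beta_t/\phi_t\to w$ and (2.10).

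For the rate, note that $\lambda(\phi_t)h(\phi_t)\to0$. By Lemma 2.4(i),
$$\frac1{\mathcal L(\beta_{t+1})}-\frac1{\mathcal L(\beta_t)}=\int_{\phi_t}^{\phi_{t+1}}\frac{2\lambda(s)}{r(s)^2}\,ds\asymp\lambda(\phi_t)^2 .$$
Hence, for large $t$,
$$ct\le r(\phi_t)^{-2}\le Ct\,\lambda(\phi_t)^2 .\tag{2.11}$$
By (2.1), $\log\lambda(\phi_t)=o(-\log r(\phi_t))$, which gives the rate. ∎

*Remark 2.2.* The hypothesis $\inf_t\mathcal L(\beta_t)=0$ holds under Theorem 2.1(i). For any $M$ and $\eta$, it holds as soon as one iterate has $\mathcal L<\mathcal L_*$. By Theorem 2.1(ii), it cannot be dropped.

*Remark 2.3.* Since $c_1=1$, a scalar $M$ always yields the maximum margin direction. The finite set in Theorem 2.2 does not depend on $M$, so for fixed data the same is true whenever $\kappa$ is close enough to one. In general, (2.9) is the KKT system of the margin problem, except that the multipliers $u_kz_k'Mg_u$ may be negative.

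### 2.5 Sharpness of the bound

**Theorem 2.3.** *Let $M$ have condition number $\kappa>1$, and let $\beta_0$, $\eta>0$ and $\varepsilon>0$ be given. There is a separated data set, with $X'X$ proportional to $M^{-1}$, on which*
$$\mathcal L(\beta_t)\to0\qquad\text{and}\qquad\lim_t\frac{m(\beta_t)}{\|\beta_t\|}\le(c_\kappa+\varepsilon)\gamma .$$
*This holds whether the iteration uses $M$ or $(X'X)^{-1}$ as its weight matrix.*

*Proof.* **Step 1: the data.** Let $P$ be the plane spanned by two eigenvectors belonging to the extreme eigenvalues. By (2.4), some vector in $P$ makes the angle $\arccos c_\kappa$ with its image under $M$. Fix $\omega\in(0,\arccos c_\kappa)$ with $\cos\omega<c_\kappa+\varepsilon$. Turn that vector through the angle $\omega$ towards its image, and call the resulting unit vector $w$.

This gives an orthonormal basis $w,a$ of $P$ such that $z_1:=w+\tau a$, with $\tau:=\tan\omega$, satisfies
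$$a'Mz_1<0<w'Mz_1,\qquad\text{and hence}\qquad a'Mw<0 .$$
For an integer $K$, let $\nu:=2+\tau^2$ and
$$z_2:=w+K^2a,\quad v:=\nu w-K^{-2}a,\quad G:=K^3z_1+z_2,\quad H_0:=K^3z_1z_1'+z_2z_2' .$$
As $K\to\infty$, we have $K^{-4}H_0a\to a$, $K^{-3}G\to z_1$ and $v\to\nu w$. So for large $K$,
$$a'H_0MG<0,\qquad a'H_0Mv<0,\qquad v'MG>0 .\tag{2.12}$$
Also $z_2'v=\nu-1>0$, and both $z_1'z_2$ and $z_1'v$ are at least $\|z_1\|^2$.

On $P$, the matrix $(v'Mv)M^{-1}-vv'$ has the form $bb'$ with $b\ne0$ and $b'Mv=0$. With the appropriate sign, the direction of $b$ tends to that of $(-a'Mw)w+(w'Mw)a$, whose two coordinates are positive. Thus $b'w$, $b'z_1$ and $b'v$ are positive for large $K$. Fix such a $K$.

Let $\Lambda_N$ be the larger eigenvalue of $M^{1/2}(vv'+H_0/N)M^{1/2}$ on $P$. Then, on $P$,
$$\Lambda_NM^{-1}-vv'-H_0/N=b_Nb_N',$$
and we may take $b_N\to b$ as $N\to\infty$. The data consist of:

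- $K^3$ copies of $z_1$ and one copy of $z_2$;
- $N$ copies of $v$, with index $0$, and one copy of $z_3:=\sqrt N\,b_N$;
- the vector $(N\Lambda_N/\mu_j)^{1/2}e_j$ for each remaining orthonormal eigenvector $e_j$ of $M$, with eigenvalue $\mu_j$.

By construction $X'X=N\Lambda_NM^{-1}$. For large $N$, the vector $z_1/\|z_1\|^2+\sum_j(\mu_j/N\Lambda_N)^{1/2}e_j$ has inner product at least one with every data vector. Hence
$$\gamma\ge1/\cos\omega-o(1),\tag{2.13}$$
and the data lying in $P$ have maximum margin at least one.

The iteration splits into its component in $P$ and one scalar iteration for each $e_j$. Each scalar coordinate grows by a positive continuous function of itself. It therefore tends to infinity, and its contribution to $\mathcal L$ tends to zero. In Steps 2 and 3 we work in $P$, and we assume $a'\beta_0\le0$, $\|\beta_0\|\le1/N$ and $\eta\le1/L$. Constants do not depend on $N$, and $o(1)$ refers to $N\to\infty$.

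**Step 2: the run stays in $\{a'\beta\le0\}$.** Let $\beta=sw$ with $s\in\mathbb R$. Then $s_1=s_2=s$, $s_0=\nu s$ and $s_3=\nu_Ns$, where $\nu_N:=\sqrt N\,b_N'w\to\infty$. For large $N$ we have $r_3\le2r_0$ and $f_3\le f_0$. So, uniformly in $s$,
$$g=r(s)G+Nr_0\{v+o(1)\}.$$
Put $\Omega:=r(s)+Nr_0$ and write
$$a'HMg=f(s)\,a'H_0Mg+Nf_0\,(a'v)(v'Mg)+Nf_3\,(a'b_N)(b_N'Mg).$$
By (2.12), the first term is negative and the second is at most $-cNf_0\Omega$. Since $b_N'Mv\to0$, the third is at most
$$CNf_0\Omega\Big\{\frac{f_3}{f_0}\cdot\frac{r(s)}\Omega+o(1)\Big\}.$$
For $|s|\le1$ we have $r(s)/\Omega\le C/N$. For $|s|\ge1$, (2.1) and the monotonicity of $f$ show that $f_3/f_0=f(\nu_Ns)/f(\nu s)\to0$ uniformly. Thus $a'HMg<0$ on the whole line when $N$ is large, and Lemma 2.2(ii) applies.

**Step 3: the run reaches the infimum.** Let $\mathcal C\subset P$ be a closed convex cone with $v$ in its interior, so narrow that $z_1,z_2,v$ and $b$ have positive inner products with all its nonzero elements. For large $N$ and $\beta\in\beta_0+\mathcal C$,
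$$s_0,s_1,s_2\ge c\|\beta\|-1,\qquad m(\beta)\ge-1,\qquad r_3\le Cr_0,\qquad f_3\le Cf_0 .$$
The last two bounds hold because either $\|\beta-\beta_0\|\le1$, so that $r_0,f_0\ge c$, or else $s_3\ge s_0>0$.

Let $\mathcal L_0$ be one quarter of the smallest eigenvalue of $M$. We claim that, for large $N$, $HMg\in\mathcal C$ at every $\beta\in\beta_0+\mathcal C$ with $\mathcal L(\beta)\ge\mathcal L_0$.

Otherwise there is a sequence of counterexamples with $N\to\infty$, which we may assume is bounded or tends to infinity. If it is bounded, then $r_0,f_0\ge c$. If it tends to infinity, then $r_1,r_2,f_1,f_2\to0$. The bound $\mathcal L\ge\mathcal L_0$ then forces $Nr_0\ge c$, and hence $Nf_0\ge c\lambda_*$. In either case $r_1+r_2=o(Nr_0)$ and $f_1+f_2=o(Nf_0)$. Using $b_N'Mv\to0$, we get
$$g=Nr_0\{v+o(1)\},\qquad HMg=N^2r_0f_0\{(v'Mv)v+o(1)\}.$$
The last vector lies in $\mathcal C$ for large $N$, a contradiction.

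So the run stays in $\beta_0+\mathcal C$ as long as $\mathcal L\ge\mathcal L_0$. Once $\mathcal L<\mathcal L_0$, it remains so, and Lemma 2.1 then gives $r_k<1/2$ for all $k$, that is, $m>0$. Hence $m(\beta_t)\ge-1$ for all $t$, and $\mathcal L(\beta_t)\to0$ by Lemma 2.2(i).

**Step 4: conclusion.** If $a'\beta\le0$, then $m(\beta)\le z_1'\beta\le w'\beta\le\|\beta\|$. The limiting margin is therefore at most one. By (2.13), this is at most $(c_\kappa+\varepsilon)\gamma$ for large $N$. Fix such an $N$.

To remove the restrictions on $\beta_0$ and $\eta$, multiply all data vectors by a real number $\rho\ne0$. Then $\rho\beta_t$ is a run for the original data and the weight matrix $M$, started at $\rho\beta_0$. Its learning rate is $\eta\rho^4$ if the scaled problem uses $M$, and $\eta\rho^2/(N\Lambda_N)$ if it uses $(X'X)^{-1}$. The ratio of the margin to the maximum margin is unchanged. It suffices to take $|\rho|$ small and $\rho\,a'\beta_0\le0$. ∎

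*Remark 2.4.* Since $\phi=m+O(1)$, a minimizer of $\mathcal L$ over $\{\|\beta\|\le B\}$ has $m(\beta)\ge B\gamma-O(1)$ as $B\to\infty$. The regularization path thus tends to the maximum margin direction for every $M$. By Theorem 2.3, GD can leave this path for every non-scalar $M$.

### 2.6 Attracting directions

The next result shows that a direction with negative multipliers can be stable. Let $w$ satisfy $z_k'w\ge1$ for all $k$, and let $S:=\{k:z_k'w=1\}$ be nonempty. Suppose that the $z_k$, $k\in S$, are linearly independent and that $w=\sum_{k\in S}\alpha_kz_k$. For $u\in(0,\infty)^S$, define
$$\Psi(u):=\tfrac12\,g_u'Mg_u-\sum_{k\in S}\alpha_k\log u_k .$$

**Theorem 2.4.** *Let the link be logistic.*

*(i) If all $\alpha_k\ne0$ and $\Psi$ has no critical point, then $w$ is not the limit in Theorem 2.2 for any run.*

*(ii) If $\Psi$ has a strict local minimum, then for every $\eta>0$ there is a nonempty open set of starting values from which $\beta_t/\log t\to w/2$.*

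*Proof.* (i) By independence, (2.9) says that $u_kz_k'Mg_u=\alpha_k$ for $k\in S$. This forces $u_k>0$, and it is the equation $\nabla\Psi(u)=0$.

(ii) Write $\beta=\sigma w+\rho+\zeta$. Here $\rho\perp w$ lies in the span of $\{z_k:k\in S\}$, and $\zeta$ is orthogonal to that span. Put
$$\Gamma(\rho):=-\log\Big\|A\sum_{k\in S}e^{-z_k'\rho}z_k\Big\| .$$
In the coordinates $u_k=e^{-\sigma-z_k'\rho}$, we have $\Psi=\frac12e^{-2\sigma-2\Gamma(\rho)}+\sigma\|w\|^2$. Its minimum over $\sigma$ is a constant minus $\|w\|^2\Gamma(\rho)$, and the minimizing $\sigma$ is continuous in $\rho$. Hence $\Gamma$ has a strict local maximum at some $\rho_*$.

For bounded $(\rho,\zeta)$ and large $\sigma$, the gradients of $\mathcal L$ and of $e^{-2\sigma-2\Gamma(\rho)}$ differ by $O(e^{-(2+c)\sigma})$ for some $c\in(0,1]$. With $h_t:=2\eta e^{-2\sigma_t-2\Gamma(\rho_t)}$ and $\epsilon_t:=h_te^{-c\sigma_t}$, the iteration reads
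$$\sigma_{t+1}-\sigma_t=\frac{h_t}{\|w\|^2}+O(\epsilon_t),\qquad\rho_{t+1}-\rho_t=h_t\nabla\Gamma(\rho_t)+O(\epsilon_t),\qquad\zeta_{t+1}-\zeta_t=O(\epsilon_t).$$
As long as $(\rho_t,\zeta_t)$ stays in a fixed bounded set, it follows that $\sum_t\epsilon_t=O(e^{-c\sigma_0})$ and $\Gamma(\rho_{t+1})\ge\Gamma(\rho_t)-C\epsilon_t$.

Choose a small spherical shell around $\rho_*$ on which $\Gamma\le\Gamma(\rho_*)-2\delta$ for some $\delta>0$. Start in the ball it encloses, with $\Gamma(\rho_0)>\Gamma(\rho_*)-\delta$, $\|\zeta_0\|<1$ and $\sigma_0$ large. By induction, $\rho_t$ can neither enter nor jump over the shell, and $\|\zeta_t\|<2$. (If $|S|=1$, then $\rho=0$ and no shell is needed.) Hence $\sigma_t\to\infty$ while $\beta_t-\sigma_tw$ stays bounded, and Theorem 2.2 gives the rate. ∎

*Remark 2.5.* If all $\alpha_k>0$, then $w$ is the maximum margin solution. In that case $\Psi$ is strictly convex and attains its minimum, so $w$ attracts an open set for every $M$.

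### 2.7 The Cauchy link

The Cauchy link, also considered by Kim (2017), violates (a.3) and leads to a different limit. The *analytic centre* of separated data is the unit vector maximizing $\sum_k\log z_k'\theta$. See Trafalis and Malyscheff (2002) for the use of analytic centres in classification.

**Theorem 2.5.** *Let the link be Cauchy, let the data be separated, and suppose $\inf_t\mathcal L(\beta_t)=0$. Then $\|\beta_t\|\asymp t^{1/4}$, and every limit point of $\theta_t$ has margin at least $c_\kappa\gamma/n$. If $M$ is a multiple of $I$, then $\theta_t$ converges to the analytic centre.*

*Proof.* Take $\phi:=\mathcal L^{-1/2}$. Then $\nabla\phi=\phi^3HMg$, and (2.7) holds with $h=2\eta\phi^{-3}$. As $s\to\infty$,
$$r(s)\sim\frac1{\pi s},\qquad sf(s)=r(s)+O(s^{-3}),\qquad\dot f(s)=O(s^{-3}).$$
By Lemma 2.1, $\phi\asymp m$ as $\mathcal L\to0$. Since $\Sigma$ is then bounded, (2.5) gives $\|\nabla\phi\|\ge c$, while $\|H\|=O(m^{-2})$ gives $\|\nabla\phi\|\le C$. This is (D.1). The relation $H\beta=g+O(m^{-3})$ gives (D.2). By (2.3), $\|\nabla^2\mathcal L\|=O(m^{-4})$, so $\|\nabla^2\phi\|=O(1/m)$ and (D.3) holds with $C_0=0$. Lemma 2.4(i) now gives $\|\beta_t\|\asymp\phi_t\asymp t^{1/4}$.

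Let $\theta$ be a limit point, and put
$$\bar g:=\sum_k\frac{z_k}{z_k'\theta},\qquad\bar H:=\sum_k\frac{z_kz_k'}{(z_k'\theta)^2}.$$
Along the subsequence of Lemma 2.4(ii), $\xi_t$ tends to a positive multiple of $\bar HM\bar g$, which is therefore parallel to $\theta$. Since $\bar H\theta=\bar g$, we get $\bar HM\bar g=(\bar g'M\bar g)\theta$. Lemma 2.1 with $r_k=1/z_k'\theta$ and $f_k=r_k^2$ then yields
$$\gamma/m(\theta)\le\|\bar g\|\le n/c_\kappa .$$
If $\kappa=1$, then $\|\bar g\|\le n=\bar g'\theta$, so $\bar g=n\theta$. By concavity, $\theta$ is the unique maximizer of $\sum_k\log z_k'\theta$ on the unit ball. ∎

## 3 An example and practical consequences

### 3.1 Two limits from two observations

Take the logistic link with $A=\operatorname{diag}(1,3)$, $z_1=(3,-1)'$ and $z_2=(20,20)'$. The maximum margin solution is $z_1/10$, and it attracts an open set by Remark 2.5. Now consider
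$$w=\frac1{80}(21,-17)'=\frac{76z_1-3z_2}{640},$$
for which $z_1'w=z_2'w=1$. In terms of $x:=u_2/u_1$, the function in the proof of Theorem 2.4 satisfies
$$e^{-2\Gamma}=(18-240x+4000x^2)\,x^{6/73}.$$
Its derivative has the sign of $304000x^2-9480x+54$, whose roots are $3/400$ and $9/380$. The larger root gives a strict local minimum of $\Psi$. So $w$ also attracts an open set of starting values, although its margin is only $\sqrt{64/73}\,\gamma$.

### 3.2 What the stopping rule reports

Kim (2017) stops the iteration when a step is shorter than a tolerance $\Delta$. Consider the logistic link under the hypotheses of Theorem 2.2. No step vanishes, and by Lemma 2.4 and (2.11) the step length is of exact order $1/t$. The stopping time is therefore of order $1/\Delta$, and the reported vector is
$$\{w/2+o(1)\}\log(1/\Delta)\qquad\text{as }\Delta\to0 .$$
Its length is set by the tolerance, and its direction can depend on $A$ and $\beta_0$.

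For a sense of scale, the covariates in Kim's simulations are uniform on $[0,3]^3$. Their second moment matrix has condition number $10$, and $c_{10}\approx0.575$.

### 3.3 A remedy

The divergence and the dependence of the limit on $\beta_0$ both disappear if the step is measured with the same matrix as the distance:
$$\beta_{t+1}=\beta_t-\eta M\nabla\mathcal L(\beta_t).$$
Indeed, the substitution $\beta=A\tilde\beta$ turns this into (2.2) for the design $XA$ with the identity weight matrix.

Take $A=(X'X)^{-1/2}$, so that $\|XA\|=1$. Theorems 2.1(i) and 2.2 then apply for every $\eta<f(0)^{-2}$. This bound is $16$ for the logistic link and $2\pi$ for the normal link, whatever the data. From every starting value, the modified iteration converges to the MD estimator under overlap. Under separation, it converges in direction to the maximizer of $m(\beta)/\|X\beta\|$.

## 4 Conclusion

The weight matrix of the MD method does not affect the minimizer of the distance function, but it governs the behaviour of GD. For the logistic and normal links, only scalar weight matrices guarantee convergence to the infimum and maximum margin on all separated data. For any other weight matrix, the worst-case fraction of the margin retained by a run that reaches the infimum is exactly $2\sqrt\kappa/(1+\kappa)$.

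We have not treated limiting directions under quasi-complete separation. For the Cauchy link with non-scalar weights, we have bounded only the margins of limit points, and we do not claim that this bound is sharp. These cases, and weights $D$ that are not of the form $XA$, are left for future research.
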